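# Convex Recovery of an Arbitrary Forward Operator from Cross-Modal Covariances of Randomly Modulated Uncorrelated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Two modalities, $y=Ax$ and $\Pi x$, observe the same $N$ uncorrelated sources, whose powers vary across $K$ conditions. The aggregator $\Pi\in\mathbb R^{P\times N}$ is known, the forward operator $A\in\mathbb R^{C\times N}$, $C\le N$, is unknown, and only the covariance of each modality is available. We show that the number of conditions needed to recover $A$ is governed by its *density* $\kappa$, the largest number of columns per dimension in any subspace. For columns in general position, $\kappa=N/C$. Stable recovery is impossible with fewer than $\kappa$ conditions. If the powers are i.i.d. sub-Gaussian and the second modality determines them, then $O((\kappa+\log N)\log N)$ conditions suffice: for each fixed $A$, with high probability, a semidefinite program recovers all columns up to sign, exactly and stably. No incoherence, conditioning or warm start is assumed.

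For Gaussian powers with one constant condition, and $\log^4N\le\kappa\le N^{1-\alpha}$, the worst-case threshold of this program is $(2+o(1))\kappa\log(N/\kappa)$. Thus the Donoho–Tanner threshold for sparse nonnegative vectors persists when the entries are positive semidefinite matrices. A random aggregator with $O(\sqrt{\kappa\log N}+\log^2N)$ channels also suffices, even when it cannot determine the powers, provided the joint fluctuation of the two covariances across conditions is known. Finally, a baseline in general position fixes the signs for almost every correction of rank below $C/2$, however large.

## 1 Introduction

Calibrating one instrument against another is difficult when their samples cannot be aligned. In an EEG–fMRI study one would like to learn a subject's lead field $A$, but the two recordings can be compared only through summaries such as their covariances in each experimental condition.

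Anonymous (2026) posed this problem and analysed the matrix $B=\Pi A^\dagger$. Under exact attainability and simultaneous diagonalisation, with a vertex condition when $P<C$, that work identifies $B$ up to signs. It also gives conditions under which training stays near a good initial guess. It does not establish recovery of $A$, determine how many conditions recovery needs, or give a method that works from a distant guess.

We answer these three questions for uncorrelated sources with varying powers, the usual model in second-order source separation. If source $n$ has power $s_{kn}$ in condition $k$, the two covariances are

$$\Sigma_y^{(k)}=\sum_{n=1}^N s_{kn}\,a_na_n^T,\qquad \Sigma^{\mathrm{ref},(k)}=\sum_{n=1}^N s_{kn}\,\pi_n\pi_n^T, \tag{1}$$

where $a_n$ and $\pi_n$ are the columns of $A$ and $\Pi$. Some source model is unavoidable. If $A'$ stacked on $\Pi$ has full row rank, then every pair of covariances is explained by $A'$ and a suitable source covariance.

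We say that the reference *resolves the powers* if the matrices $\pi_n\pi_n^T$ are linearly independent. This holds for almost every $\Pi$ when $N\le P(P+1)/2$. The design $S=(s_{kn})$ can then be read from the second modality, and we solve

$$\text{find } X_1',\dots,X_N'\succeq0\quad\text{with}\quad \sum_n s_{kn}X_n'=\Sigma_y^{(k)},\quad k=1,\dots,K. \tag{2}$$

Without positivity, (2) would need $K\ge N$. With positivity, the relevant number is

$$\kappa(A)=\max_{E\ne0}\frac{\#\{n:a_n\in E\}}{\dim E},$$

where $E$ ranges over subspaces and the columns are assumed nonzero. We prove four results.

**(I)** *The number of conditions, for every operator.* Stable recovery requires $K\ge\kappa$ (Proposition 1). For each $A$ and i.i.d. sub-Gaussian powers, $K\ge c(\kappa+\log N)\log N$ makes $(a_na_n^T)_n$ the unique solution of (2) with high probability, and the solution is stable (Theorem 6). The columns may be nearly parallel and may have very different lengths.

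**(II)** *A coarse second modality.* If $\Pi$ has i.i.d. sub-Gaussian entries, then $P\ge c(\sqrt{\kappa\log N}+\log^2N)$ channels suffice for recovery from the population covariance, across conditions, between $\Sigma_y^{(k)}$ and $\Sigma^{\mathrm{ref},(k)}$. Stable recovery from that statistic requires $P(P+1)/2\ge\kappa$ (Theorem 7).

**(III)** *The sharp threshold.* For Gaussian powers with one constant condition, and $\log^4N\le\kappa\le N^{1-\alpha}$, the program succeeds for each operator above $2\kappa\log(N/\kappa)$ conditions. Below that number it fails for some operators in general position (Theorem 8).

**(IV)** *The signs.* Let $A=A_0+UV^T$ with $A_0$ known and in general position. For almost every correction of rank $r<C/2$, one submodular minimisation finds all column signs (Proposition 9).

## 2 Related work

The covariances $\Sigma_y^{(k)}$ form a $C\times C\times K$ tensor with factors $A,A,S$. Blind methods treat $S$ as unknown, and so face a harder problem than ours. SOBI (Belouchrani et al., 1997) needs $N\le C$. The algebraic methods of De Lathauwer & Castaing (2008) and Johnston et al. (2023) allow $N$ of order $C^2$ for generic operators, but need $K\ge N$. Sivan (2026) gives a polynomial-time algorithm under Kruskal's condition, where the rank is linear in the dimensions.

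For random components and $K=C$, polynomial-time decomposition reaches rank about $C^{3/2}$ (Ma et al., 2016), and subexponential time goes further (arXiv:2612.07768). Theorem 6 shows that one known random factor allows rank of order $C^2/\log C$ when $K=C$, for each $A$ in general position. This is within a logarithm of the parameter count.

Domanov & De Lathauwer (2016) study generic uniqueness in source separation, and Sørensen & De Lathauwer (2015) give algebraic uniqueness conditions when one factor is known. We know of no earlier convex recovery guarantee at $K\approx N/C$ for arbitrary operators.

For $C=1$, program (2) is nonnegative sparse recovery, whose threshold $2\kappa\log(N/\kappa)$ is due to Donoho & Tanner (2009). For $A=I$ and a design containing a constant row, (2) has a unique solution exactly when the columns of $S$ are distinct vertices of their convex hull. This is the form of the vertex condition of Anonymous (2026), which suggested our approach. Low-rank demixing (Strohmer & Wei, 2019) applies an independent random linear map to each unknown matrix. Here each matrix is multiplied only by scalars, so no randomness acts on the sensor coordinates.

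Several tools are borrowed. The dual certificate follows PhaseLift and its feasibility version (Candès et al., 2013; Demanet & Hand, 2014). Its Neumann expansion follows Candès & Tao (2010). Lemma 2 is a form of the scaling theorem of Barthe (1998) and Forster (2002); see Bennett et al. (2008) for subspaces. Lemma 4 combines operator-word bounds and Möbius inversion (Buchholz, 2001; Pisier, 2000) with the idea of comparing to a smaller random matrix (Bandeira & van Handel, 2016). Theorem 8 uses independent batches (Gross, 2011) and clipping (Lyubarskii & Vershynin, 2010). Proposition 9 uses the link between subspace recovery and matroids from Hardt & Moitra (2013).

## 3 Setup and notation

| Symbol | Meaning |
|---|---|
| $Z=(Z_n)$ | tuple of symmetric $C\times C$ matrices |
| $SZ$ | the tuple with $(SZ)_k=\sum_n s_{kn}Z_n$; other scalar matrices act in the same way |
| $\Vert M\Vert$ | operator norm; Euclidean norm for vectors |
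| $\Vert Z\Vert_F$ | $(\sum_n\operatorname{tr}Z_n^2)^{1/2}$ |
| $\Vert Z\Vert_\infty$ | $\max_n\Vert Z_n\Vert$ |
| $\Vert Z\Vert_{\rm sq}$ | $\Vert\sum_nZ_n^2\Vert^{1/2}$, the operator norm of the stacked tuple |
| $V_n,\ Q_n,\ Q_n^\perp$ | range of $X_n$, the orthogonal projection onto it, and $I-Q_n$ |

Throughout, $N\ge2$ and $C\le N$. The letter $c$ denotes a large constant that may change between occurrences. It depends only on the laws and fixed parameters named in the statement. A matrix with $C$ rows is in *general position* if any $C$ of its columns are independent.

We allow the unknown $X=(X_n)$ to be any nonzero tuple of positive semidefinite (PSD) matrices. Besides $X_n=a_na_n^T$, this covers a group of sources modulated by a common gain, such as a parcel. Its density is

$$\kappa=\max_{E\ne0}\frac{\sum_n\dim(E\cap V_n)}{\dim E}\in[1,N],\qquad \bar\kappa:=\lfloor\kappa\rfloor+1 .$$

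We say that $S$ *recovers $X$ stably* if, for some $L<\infty$,

$$\|X'-X\|_F\le L\,\|SX'-SX\|_F\quad\text{for every PSD tuple }X'. \tag{3}$$

Then $X$ is the only solution of (2). Least squares over PSD tuples has error at most $2L$ times the error in the data. Perturbing $S$ by at most $1/(2L)$ in norm at most doubles $L$.

The existence of $L$ is preserved when the row space of $S$ is enlarged. Both this property and $\kappa$ are invariant under a change of sensor coordinates $X_n\mapsto TX_nT^T$ with $T$ invertible.

Define orthogonal projections on symmetric matrices by

$$\mathcal Q_n^\perp M=Q_n^\perp MQ_n^\perp,\qquad \mathcal Q_nM=M-\mathcal Q_n^\perp M=Q_nM+MQ_n-Q_nMQ_n.$$

The maps $\mathcal Q$ and $\mathcal Q^\perp$ apply them entry by entry to tuples. Writing $\mathcal Q_nM=Q_nM+Q_n^\perp MQ_n$ gives

$$\|\mathcal Q_nM\|\le2\|M\|,\qquad(\mathcal Q_nM)^2\preceq MQ_nM+Q_nM^2Q_n. \tag{4}$$

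## 4 Analysis

### 4.1 The matching set and the density

The density determines, within a factor of about two, when $A$ is isolated among the operators that match the data.

**Proposition 1.** *Let $X_n=a_na_n^T$ with all $a_n\ne0$, and let $S\in\mathbb R^{K\times N}$.*

1. *If $K<\kappa$, no $S$ recovers $X$ stably.*
2. *If $K<\kappa$, then for almost every $S$ a manifold of positive dimension through $A$ consists of operators with the same covariances.*
3. *If $K\ge2\lceil\kappa\rceil$, then for almost every $S$ the operator $A$ is isolated among those with the same covariances.*

The density also has an analytic meaning.

**Lemma 2.** *After a change of sensor coordinates, $\sum_nQ_n\preceq\bar\kappa I$.*

We call such coordinates *balanced* and use them in §4.2, §4.3 and their proofs. They depend on the unknown $X$. The algorithm never needs them, because (2) is invariant. This is why no conditioning assumption appears.

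**Lemma 3.** *Suppose the columns of $S$ have norm at most $\beta$, and $\|SZ\|_F\ge\sigma\|Z\|_F$ whenever $Z=\mathcal QZ$, with $\sigma>0$. Suppose $H=S^T\Lambda$ satisfies $H_nQ_n=0$ and $H_n\succeq\gamma Q_n^\perp$ for all $n$, with $\gamma>0$. Then (3) holds with*

$$L=\sigma^{-1}+(1+\beta/\sigma)\|\Lambda\|_F/\gamma .$$

Appendix A proves these three statements.

### 4.2 Recovery of an arbitrary operator

We construct the certificate $H$ by comparing $N$ noncommuting projections with about $\kappa$ scalars.

Call a random vector $\xi\in\mathbb R^m$ *admissible* if $\xi$ and $-\xi$ have the same law, $\frac12\le\|\xi\|\le2$, and

$$\mathbb E\Big[\|\xi\|^{-t}\prod_k\xi_k^{e_k}\Big]\ge0\quad\text{for all integers }t,e_1,\dots,e_m\ge0 .$$

The last condition holds if the law is invariant under sign changes of individual coordinates. For independent copies $\xi_1,\xi_2,\dots$, put $u_i=\xi_i/\|\xi_i\|$. Let $\Gamma_d$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries $\langle u_i,u_j\rangle$. Write $\Gamma=\Gamma_N$ and $\Xi=[\xi_1,\dots,\xi_N]$.

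**Lemma 4.** *Let $\xi$ be admissible. For arbitrary $N$ and $D$, let $Q_1,\dots,Q_N$ be orthogonal projections on $\mathbb R^D$ with $\sum Q_n\preceq hI$, where $h$ is a positive integer. Let $\ell$ be even and $d\ge h+\ell+1$.*

1. *The block matrix $\mathcal G=(\Gamma_{nn'}Q_nQ_{n'})_{n,n'}$ satisfies $\mathbb E\operatorname{tr}\mathcal G^\ell\le D\,\mathbb E\operatorname{tr}\Gamma_d^\ell$.*
2. *Let $R$ be a fixed tuple with $\|R\|_\infty\le1$ and $\|R\|_{\rm sq}^2\le h$. Put $R_n'=R_n/\|\xi_n\|$ and $Y^{(j)}=(\Gamma\mathcal Q)^{j-1}\Gamma R'$. For $j\ge1$, even $q$ with $jq\le\ell$, and every $n$,*
$$\mathbb E\operatorname{tr}\big(Y_n^{(j)}\big)^q\le D\,(2\sqrt q\,3^j)^q\;\mathbb E\|\Gamma_d\|^{jq}.$$

*Sketch.* Group the terms of each moment by which indices coincide. A pattern with $b$ distinct indices contributes an operator sum of norm at most $h(h+1)\cdots(h+b-1)$. This does not exceed the number of ways to realise the pattern with $d$ indices. The proof is in Appendix B. □

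From now on, set

$$\ell=10\lceil\log_2N\rceil,\qquad d=2\bar\kappa+\ell+1 .$$

The next result says that near-orthogonality of only $d$ columns allows interpolation at all $N$ sources.

**Proposition 5.** *Let $\xi$ be admissible, with $\mathbb E\|\Gamma_d\|^\ell\le\theta^\ell$ for some $0<\theta\le1/24$. Fix $R=\mathcal QR$ with $\|R\|_\infty\le\delta$ and $\|R\|_{\rm sq}\le\delta\sqrt{\bar\kappa}$. With probability at least $1-\frac12N^{-2}$, both of the following hold.*

1. *$\|\Xi Z\|_F\ge\frac13\|Z\|_F$ whenever $Z=\mathcal QZ$.*
2. *There is $\Lambda$ with $\|\Lambda\|_F\le3\|R\|_F$ such that $F=\Xi^T\Lambda$ satisfies*
$$\mathcal QF=R,\qquad\|\mathcal Q^\perp F\|_\infty\le100\sqrt\ell\,\theta\delta .$$

**Theorem 6.** *Fix a nonconstant sub-Gaussian law on $[0,\infty)$. There is a constant $c$, depending only on this law, with the following property. Let $X$ be any nonzero PSD tuple, of density $\kappa$, and draw the $s_{kn}$ independently from the law. If*

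$$K\ge c\,(\kappa+\log N)\log N,$$

*then $S$ recovers $X$ stably with probability at least $1-N^{-2}$. In balanced coordinates one may take $L=c\sqrt{\kappa C/K}$.*

Proposition 5 does not require independent entries within a column. This lets us treat a reference that does not resolve the powers. Suppose that the power vectors $(s_{kn})_n$ are i.i.d. across conditions, with covariance $vI_N$ for a known $v>0$. With $\Pi$ held fixed, (1) gives

$$\Theta_{ij}:=v^{-1}\operatorname{Cov}\big(\Sigma_y^{(k)},\Sigma_{ij}^{\mathrm{ref},(k)}\big)=\sum_n\pi_{in}\pi_{jn}X_n,\qquad i\le j. \tag{5}$$

This is again a system of the form (2). Its design $S_\Pi=(\pi_{in}\pi_{jn})$ is known and has $P(P+1)/2$ rows.

**Theorem 7.** *Let $X$ be any nonzero PSD tuple, and let the entries of $\Pi$ be i.i.d. with a fixed nonconstant sub-Gaussian law. If*

$$P\ge c\big(\sqrt{\kappa\log N}+\log^2N\big),$$

*then $S_\Pi$ recovers $X$ stably with probability at least $1-N^{-2}$. If all $X_n$ have rank one and $P(P+1)/2<\kappa$, no $S_\Pi$ recovers $X$ stably.*

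For operators in general position and $P\ge c\log^2N$, the theorem allows $N$ of order $CP^2/\log N$. This can far exceed the number of entries in either covariance. If the powers have finite fourth moments, replacing (5) by its sample version gives error $O_{\mathbb P}(K^{-1/2})$ at fixed dimensions.

The proofs of Proposition 5 and Theorems 6 and 7 are in Appendix B.

### 4.3 The sharp threshold

A *Gaussian design* consists of a row of ones and $K$ rows of independent standard Gaussians $g_{kn}$. Only the row space matters, so this describes a base condition followed by powers $1+\varsigma g_{kn}$, for any $\varsigma>0$.

**Theorem 8.** *Fix $\alpha,\varepsilon\in(0,1)$. Let $N\to\infty$ with $\log^4N\le\kappa\le N^{1-\alpha}$, and use a Gaussian design.*

1. *If $K\ge(2+\varepsilon)\kappa\log(N/\kappa)$, then each fixed sequence of PSD tuples of density $\kappa$ is recovered stably with probability tending to one.*
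2. *If $K\le(2-\varepsilon)\kappa\log(N/\kappa)$ and $N=\kappa C$ with $\kappa$ an integer, there are deterministic operators $A\in\mathbb R^{C\times N}$ in general position for which (2) has more than one solution with probability tending to one.*

For $C=1$, the density is the number of nonzero entries. The theorem therefore says that, to leading order in this range, matrices that do not commute need no more conditions than scalars of the same density.

*Sketch.* A first batch of conditions gives an approximate certificate. We clip the eigenvalues of its error just below one. The clipped-off part is small in $\|\cdot\|_{\rm sq}$, so a short second batch removes most of it. A third batch makes the certificate exact by Proposition 5. The converse perturbs $\kappa$ copies of a basis. See Appendix C. □

### 4.4 Signs from the baseline

The covariances (1) do not depend on the signs of the columns. A baseline supplies them.

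**Proposition 9.** *Let $A=A_0+UV^T$, where $U$ and $V$ have $r$ columns and $1\le r<C/2$. Suppose any $r$ columns of $UV^T$ are independent, and any $C-r$ columns of $A_0$ are independent modulo $\operatorname{col}U$. Given $\hat a_n\in\{\pm a_n\}$, put $z_{n,e}=e\hat a_n-a_{0n}$ for $e=\pm1$. Then the submodular function*

$$f(J)=\frac{2N}C\operatorname{rank}(z_i:i\in J)-|J|,\qquad J\subseteq[N]\times\{\pm1\},$$

*has the unique minimiser $\{(n,e):e\hat a_n=a_n\}$.*

*Proof.* A correct sign gives a column of $UV^T$. An incorrect sign gives a vector congruent to $-2a_{0n}$ modulo $\operatorname{col}U$. Let $E$ be the span of the vectors in $J$, and put $e_1=\dim(E\cap\operatorname{col}U)$ and $e_2=\dim E-e_1$. Then $J$ has at most $e_2N/(C-r)$ incorrect elements. If it has $g$ correct elements,

$$f(J)\ge\Big(\frac{2N}Ce_1-g\Big)+e_2\Big(\frac{2N}C-\frac N{C-r}\Big).$$

The coefficient of $e_2$ is positive. If $e_1<r$, then $g\le e_1$ and $f(J)\ge0$. Otherwise $f(J)\ge2Nr/C-N$, which is negative. Equality holds exactly when $g=N$ and $e_2=0$. □

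The minimiser can be found with polynomially many rank computations (Schrijver, 2000), without knowing $r$.

**Main result.** Let $A_0$ be in general position and $1\le r<C/2$. For almost every $(U,V)$, the hypotheses of Proposition 9 hold and $\kappa(A)=N/C$, since these properties follow from the nonvanishing of finitely many nonzero polynomials. Suppose that the reference resolves the powers, and that they are drawn as in Theorem 6. Then $c(N/C+\log N)\log N$ exact covariance pairs determine $A$ itself with probability at least $1-N^{-2}$. One semidefinite program and one submodular minimisation find it, whatever the size of $UV^T$.

## 5 Discussion

**Other instances.** Theorems 6 and 8 apply to any tensor $\sum_na_n\otimes a_n\otimes s_n$ whose last factor is known and has one of the stated laws. An example is a quadratic network $z\mapsto\sum_ns_n(a_n^Tz)^2$ with a fixed random output layer.

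**Regime scope.** The probability statements hold for each operator chosen independently of the design. They cannot hold for all operators at once. If $A'S^T=0$, then $A'+z\mathbf 1^T$ and $A'-z\mathbf 1^T$ have the same covariances for every $z$. Our source model also differs from the hypotheses of Anonymous (2026), and neither contains the other. In particular, averaging over disjoint parcels reveals only one power per parcel. Our results then apply to parcels with a common gain, and recover each parcel's sensor covariance up to scale.

**Other limitations.** Outside (5), sensor noise must have a known covariance that can be subtracted. Exact recovery does not depend on conditioning, but the constant $L$ in the original coordinates does. Proposition 9 concerns exact data. Theorem 8(2) is a limit of the convex program and not of identifiability. Whether $O(\kappa)$ generic conditions identify each operator globally, up to column signs, remains open.

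## A Proofs for §4.1: the matching set and the density

### Proof of Proposition 1

We use the Rado–Horn theorem (Horn, 1955): a finite family of vectors splits into $K$ independent sets if and only if every subfamily $J$ satisfies $|J|\le K\operatorname{rank}J$. Write $s_n$ for column $n$ of $S$.

(1) Choose $J$ minimal under inclusion with $|J|>Ke$, where $e$ is the dimension of $E=\operatorname{span}(a_n:n\in J)$. The vectors $s_n\otimes a_n$, $n\in J$, lie in a space of dimension $Ke$. Hence $\sum_{n\in J}v_ns_n\otimes a_n=0$ for some $v\ne0$. Fix $z\ne0$ and replace $a_n$ by $a_n+tv_nz$ for $n\in J$. This changes $X$ by order $t$ and $SX$ by $O(t^2)$, so (3) fails as $t\to0$.

(2) Remove one element of $J$. By minimality and the Rado–Horn theorem, the rest splits into $K$ independent sets. At least $Ke$ vectors remain, so each set is a basis of $E$. If $s_n$ is the $k$th coordinate vector on the $k$th set, the vectors $s_n\otimes a_n$ span $\mathbb R^K\otimes E$. Spanning is the nonvanishing of a minor, so it holds for almost every $S$.

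For such $S$, the map $(\dot a_n)\mapsto\sum_{n\in J}s_n\otimes a_n\otimes\dot a_n$ takes $E^J$ onto $\mathbb R^K\otimes E\otimes E$. Symmetrising shows that the covariance map $E^J\to\operatorname{Sym}(E)^K$ is a submersion at $(a_n)_{n\in J}$. Its fibre is locally a manifold of dimension $|J|e-Ke(e+1)/2>0$.

(3) It suffices to find one design for which the differential of the covariance map at $A$ is injective. Split the columns into $\lceil\kappa\rceil$ independent sets. For each set $J$, use two rows supported on $J$, with entries $1$ and $n$.

To analyse these two rows, choose coordinates in which the $a_n$, $n\in J$, are coordinate vectors, labelled by $n$. A kernel element satisfies

$$\sum_{n\in J}(a_n\dot a_n^T+\dot a_na_n^T)=\sum_{n\in J}n\,(a_n\dot a_n^T+\dot a_na_n^T)=0 .$$

The first equation forces $(\dot a_n)_n=0$ and forces the coordinates of $\dot a_n$ outside $J$ to vanish. For distinct $n,n'\in J$, the two $(n,n')$ entries are independent homogeneous equations in $(\dot a_n)_{n'}$ and $(\dot a_{n'})_n$. Thus all $\dot a_n$ vanish. □

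### Proof of Lemma 2

Omit the zero subspaces, and let the columns of $A_n$ be a basis of $V_n$. For $M\succ0$, define

$$f(M)=\sum_n\log\det(A_n^TMA_n)-\bar\kappa\log\det M+\operatorname{tr}M .$$

We first show that the infimum is attained. Write a minimising sequence as $O\operatorname{diag}(\mu_1,\dots,\mu_C)O^T$ with $\mu_1\le\dots\le\mu_C$, and pass to a subsequence on which $O\to O_\infty$. Let $E_j$ be the span of the first $j$ columns of $O_\infty$. Let $I_n$ be the set of $j$ at which $\dim(V_n\cap E_j)$ increases.

An echelon basis of $V_n$ shows that the minor of $O_\infty^TA_n$ on the rows $I_n$ is nonzero. By the Cauchy–Binet formula, along the sequence,

$$\log\det(A_n^TMA_n)\ge\sum_{j\in I_n}\log\mu_j-O(1).$$

The counts $\nu_j=\#\{n:j\in I_n\}$ satisfy $\nu_1+\dots+\nu_j\le\kappa j$. The numbers $t_j=\log^+(1/\mu_j)$ are nonnegative and nonincreasing, so summation by parts gives $\sum\nu_jt_j\le\kappa\sum t_j$. Therefore

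$$f(M)\ge(\bar\kappa-\kappa)\sum_jt_j+\sum_j(\mu_j-\bar\kappa\log^+\mu_j)-O(1).$$

The eigenvalues stay in a compact subset of $(0,\infty)$, and a minimiser $M$ exists. It satisfies

$$\sum_nA_n(A_n^TMA_n)^{-1}A_n^T=\bar\kappa M^{-1}-I .$$

Multiply on both sides by $T=M^{1/2}$. The projections onto the spaces $TV_n$ then sum to $\bar\kappa I-M$. □

### Proof of Lemma 3

Put $Z=X'-X$. The matrices $\mathcal Q_n^\perp Z_n=Q_n^\perp X_n'Q_n^\perp$ are PSD. Let $t$ be the sum of their traces. Since $\langle H,X\rangle=0$,

$$\gamma t\le\langle H,X'\rangle=\langle\Lambda,SZ\rangle\le\|\Lambda\|_F\|SZ\|_F .$$

Also $\|\mathcal Q^\perp Z\|_F\le t$ and $\|S\mathcal Q^\perp Z\|_F\le\beta t$. Hence $\sigma\|\mathcal QZ\|_F\le\|SZ\|_F+\beta t$. Adding the bounds on the two parts of $Z$ proves the claim. □

## B Proofs for §4.2: recovery of an arbitrary operator

**Lemma 10.** *Let $M^1,\dots,M^t$ be tuples of symmetric matrices with $\|M^i\|_\infty\le1$ and $\|M^i\|_{\rm sq}^2\le h$. Let $\omega$ be a partition of $[t]$ such that $M^i$ consists of orthogonal projections whenever $\{i\}$ is a block. Then*

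$$\Big\|\sum_{(n_1,\dots,n_t)\text{ constant on the blocks of }\omega}M^1_{n_1}\cdots M^t_{n_t}\Big\|\le h^{|\omega|}.$$

*The bound is unchanged if fixed contractions are inserted in the product.*

*Proof.* Read the product from right to left. For each block of size at least two, store its index in an extra tensor factor between its first and last letters. The letters of the block act as follows, and as the identity on the other extra factors.

- The first letter acts by $v\mapsto\sum_nM_nv\otimes e_n$, with norm at most $\sqrt h$.
- Each intermediate letter acts by $v\otimes e_n\mapsto M_nv\otimes e_n$, with norm at most $1$.
- The last letter acts by $v\otimes e_n\mapsto M_nv$, with norm at most $\sqrt h$.

A singleton acts by $\sum_nM_n=\sum_nM_n^2$, with norm at most $h$. The composition of these maps is the stated sum. □

### Proof of Lemma 4

For an assignment $\mathbf n$ of indices to a finite set of vertices, let $\ker\mathbf n$ be the partition into classes of equal indices. The Möbius function $\mu$ of the partition lattice satisfies

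$$\mathbf 1[\ker\mathbf n=\omega]=\sum_{\omega'\ge\omega}\mu(\omega,\omega')\,\mathbf 1[\mathbf n\text{ is constant on the blocks of }\omega'],$$

$$\sum_{\omega'\ge\omega}|\mu(\omega,\omega')|\,h^{|\omega'|}=h(h+1)\cdots(h+|\omega|-1). \tag{6}$$

(1) We have

$$\operatorname{tr}\mathcal G^\ell=\sum_{\mathbf n}\Gamma_{n_1n_2}\cdots\Gamma_{n_\ell n_1}\operatorname{tr}(Q_{n_1}\cdots Q_{n_\ell}).$$

The expectation of the scalar product depends only on $\omega=\ker\mathbf n$; call it $a(\omega)$. It is zero if adjacent indices coincide. Otherwise, expanding the inner products writes it as a sum of products of the moments in the definition of admissibility. Thus $a(\omega)\ge0$.

Let $b=|\omega|$. By Lemma 10 and (6), the sum of the traces over $\ker\mathbf n=\omega$ is at most

$$D\,h(h+1)\cdots(h+b-1)\le D\,d(d-1)\cdots(d-b+1).$$

Multiplying by $a(\omega)$ and summing over $\omega$ gives $D\,\mathbb E\operatorname{tr}\Gamma_d^\ell$.

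(2) Put $w_i=1/\|\xi_i\|$. Then

$$Y_n^{(j)}=\sum_{n_1,\dots,n_j}\Gamma_{nn_1}\Gamma_{n_1n_2}\cdots\Gamma_{n_{j-1}n_j}\,w_{n_j}\;\mathcal Q_{n_1}\cdots\mathcal Q_{n_{j-1}}R_{n_j}.$$

The $q$th power is a sum over labellings of $q$ paths of length $j$ with a common root, whose label is $n$. As before, the scalar factor has expectation $a(\omega)\ge0$, where $\omega$ partitions the $jq+1$ vertices. If the endpoint of a path is a singleton of $\omega$, the scalar factor is odd in the corresponding vector, so $a(\omega)=0$. Discard these partitions.

Expand each $\mathcal Q$ into its three terms. This gives at most $3^{jq}$ signed words, in which every vertex other than the root supplies at least one letter. Fix a word and a partition $\omega'\ge\omega$. Letters in the block of the root are fixed contractions. Any other block that carries only one letter carries a projection, because endpoints are not singletons. Lemma 10 bounds the sum over labellings constant on $\omega'$ by $h^{|\omega'|-1}$.

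By (6), the sum over labellings with kernel exactly $\omega$ has norm at most

$$(h+1)\cdots(h+b-1)\le(d-1)\cdots(d-b+1),\qquad b=|\omega|\le\ell+1 .$$

The right side counts the labellings by $[d]$ with kernel $\omega$ and root label $1$. Hence

$$\mathbb E\operatorname{tr}(Y_n^{(j)})^q\le D\,3^{jq}\,\mathbb E\big[(\Gamma_d^jw)_1^{\,q}\big].$$

Multiplying the $\xi_i$ by independent signs $\epsilon_i$ preserves their law. It turns $(\Gamma_d^jw)_1$ into $\epsilon_1\sum_i\epsilon_i(\Gamma_d^j)_{1i}w_i$. The coefficient vector has norm at most $2\|\Gamma_d\|^j$. Khintchine's inequality, $\mathbb E|\sum\epsilon_ix_i|^q\le q^{q/2}\|x\|^q$, completes the proof. □

### Proof of Proposition 5

By scaling, take $\delta=1$.

**Step 1: invertibility.** Taking traces in (4) shows that $\sum_n\mathcal Q_n\preceq2\bar\kappa I$ on the space of symmetric matrices, whose dimension is at most $C^2$. Apply Lemma 4(1) to these projections. The block matrix is $\mathcal G=\mathcal Q\Gamma\mathcal Q$. By Markov's inequality, $\|\mathcal G\|\le2\theta$ except with probability $C^2d\,2^{-\ell}$.

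On this event, let $Z=\mathcal QZ$ and $Z_n'=\|\xi_n\|Z_n$. Then

$$\|\Xi Z\|_F^2=\langle Z',(I+\mathcal G)Z'\rangle\ge\|Z\|_F^2/8,$$

which proves (1).

**Step 2: interpolation.** Put $R_n'=R_n/\|\xi_n\|$, $Z=(I+\mathcal G)^{-1}R'$, and $\Lambda_k=\sum_n(u_n)_kZ_n$. Then $Z=\mathcal QZ$ and

$$\|\Lambda\|_F^2=\langle Z,R'\rangle\le8\|R\|_F^2,\qquad F_n=\|\xi_n\|\,(Z+\Gamma Z)_n .$$

It follows that $\mathcal QF=R$. The Neumann series gives

$$\mathcal Q_n^\perp F_n=\|\xi_n\|\sum_{j\ge1}(-1)^{j-1}\mathcal Q_n^\perp Y_n^{(j)},\qquad Y^{(j)}=\Gamma\mathcal G^{j-1}R'. \tag{7}$$

These $Y^{(j)}$ are the tuples of Lemma 4(2).

**Step 3: the first terms.** For $j\le\ell/2$, take $q=2\lfloor\ell/(2j)\rfloor$, so that $\ell/2\le jq\le\ell$. Jensen's inequality gives $\mathbb E\|\Gamma_d\|^{jq}\le\theta^{jq}$. By Lemma 4(2),

$$\mathbb P\big(\|Y_n^{(j)}\|>2\sqrt\ell\,(12\theta)^j\big)\le C\,4^{-jq}\le C\,2^{-\ell}.$$

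If none of these events occurs, then $\sum_{j\le\ell/2}\|Y_n^{(j)}\|\le48\sqrt\ell\,\theta$ for all $n$.

**Step 4: the remaining terms.** Each row of $\Gamma$ has norm at most $\sqrt N$, and $\|R'\|_F\le2N$. Hence $\|Y_n^{(j)}\|\le2N^{3/2}(2\theta)^{j-1}$. The sum over $j>\ell/2$ is at most $8\theta N^{3/2}12^{1-\ell/2}\le\theta$.

Now (7) gives (2). The total failure probability is at most $N^2(d+\ell/2)2^{-\ell}\le14N^{-7}\le\frac12N^{-2}$. □

### Proof of Theorem 6

We use the following fact (Vershynin, 2018, Theorem 4.6.1). If $\sqrt m\,M\in\mathbb R^{m\times d'}$ has i.i.d. centred sub-Gaussian entries of variance one, then with probability at least $1-2e^{-t^2}$,

$$\|M^TM-I\|\le c\max(z,z^2),\qquad z=(\sqrt{d'}+t)/\sqrt m . \tag{8}$$

Suppose the entries are also symmetric. Call a column *trimmed* when it is conditioned to have squared norm in $[\frac12,2]$. By (8), the excluded event has probability at most $2e^{-m/c}$. A trimmed column is admissible.

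For trimmed columns, $\|\Gamma_{d'}\|\le4\|M^TM-I\|$. If $d'\le m/c$, the event that all $d'$ columns are in range has probability at least $\frac12$. Integrating (8) therefore gives

$$(\mathbb E\|\Gamma_{d'}\|^\ell)^{1/\ell}\le c\sqrt{d'/m}\qquad\text{for }\ell\le d'\le m/c. \tag{9}$$

Let the powers have mean $\mu>0$ and variance $v>0$. With $m=\lfloor K/3\rfloor$, define

$$(\xi_n)_k=\frac{s_{2k-1,n}-s_{2k,n}}{\sqrt{2vm}}\quad(k\le m),\qquad b_n=\frac1{m\mu}\sum_{k=2m+1}^{3m}s_{kn}.$$

Except with probability $cNe^{-m/c}\le\frac12N^{-2}$, all $b_n$ and all $\|\xi_n\|^2$ lie in $[\frac12,2]$. Condition on this event and on $b$. The $\xi_n$ are then independent trimmed columns. Since $m\ge cd\ell$, (9) allows $\theta=1/(800\sqrt\ell)$.

Apply Proposition 5 with $R_n=\frac12b_nQ_n$ and $\delta=1$. Then

$$H_n:=\tfrac12b_nI-F_n=\tfrac12b_nQ_n^\perp-\mathcal Q_n^\perp F_n\succeq\tfrac18Q_n^\perp,\qquad H_nQ_n=0. \tag{10}$$

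Lemma 3 applies to the design $\tilde S$ formed by $\Xi$ and the row $b$, with $\beta=3$, $\sigma=\frac13$ and $\gamma=\frac18$. Since $\|R\|_F^2\le\bar\kappa C$, its stability constant is at most $c\sqrt{\kappa C}$. Finally, $\tilde S$ is obtained from $S$ by left multiplication with a matrix of norm at most $c/\sqrt K$. □

### Proof of Theorem 7

The converse is Proposition 1(1). For the direct part, put $p=\lfloor P/5\rfloor$.

From two disjoint groups of $2p$ rows of $\Pi$, form normalised differences $f_n,g_n\in\mathbb R^p$ as in the previous proof. Let $b_n$ be the average of $\pi_{in}^2/\mathbb E\pi_{11}^2$ over $p$ further rows. Put $\xi_n=f_n\otimes g_n$. The number $b_n$ and the coordinates of $\xi_n$ are fixed quadratic forms in $\pi_n$. Hence $b$ and the rows of $\Xi$ lie in the row space of $S_\Pi$.

By (8) and Bernstein's inequality, all $b_n$, $\|f_n\|^2$ and $\|g_n\|^2$ lie in $[\frac12,2]$, except with probability $cNe^{-p/c}\le\frac12N^{-2}$. Condition on this event and on $b$. The vector $\xi_n$ is admissible, because its moments factor into moments of two independent trimmed columns. By the argument leading to (10), it remains to justify $\theta=1/(800\sqrt\ell)$.

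Take $d$ independent copies. Let $Q_i'$ project onto $g_i$, within the span of $g_1,\dots,g_d$. Let $\Gamma^f$ be the matrix $\Gamma$ formed from the $f_i$. Then $\Gamma_d$ has the same nonzero eigenvalues as the block matrix $(\Gamma^f_{ij}Q_i'Q_j')$.

By (8) with $t=\sqrt p$, we have $\sum_iQ_i'\preceq hI$ for $h=\lceil c(1+d/p)\rceil$, except with probability $4e^{-p}$. On the exceptional event, use $\|\Gamma_d\|\le d\le2^\ell$. Otherwise, condition on the $g_i$ and apply Lemma 4(1) and (9) with $d'=h+\ell+1$. This gives

$$\mathbb E\|\Gamma_d\|^\ell\le dd'\big(c\sqrt{d'/p}\big)^\ell+4\cdot2^{\ell^2}e^{-p}.$$

Since $(dd')^{1/\ell}\le c$,

$$(\mathbb E\|\Gamma_d\|^\ell)^{1/\ell}\le c\sqrt{d/p^2+\ell/p}+2^{\ell+1}e^{-p/\ell}.$$

Our hypothesis gives $p\ge c(\sqrt{d\ell}+\ell^2)$. This ensures $d'\le p/c$, as (9) requires, and makes the right side at most $1/(800\sqrt\ell)$. □

## C Proofs for §4.3: the sharp threshold

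Put $\lambda=\log(N/\kappa)$, so that $\alpha\log N\le\lambda\le\log N$. We use three published inequalities for symmetric $C\times C$ matrices.

- **Gaussian series** (Tropp, 2012). For a fixed tuple $M$ and independent standard Gaussians $g_i$,
$$\mathbb P\Big(\Big\|\sum g_iM_i\Big\|>t\|M\|_{\rm sq}\Big)\le2Ce^{-t^2/2}.$$
- **Chernoff** (Tropp, 2012). If $0\preceq T_i\preceq\rho I$ are independent, $\sum\mathbb ET_i\preceq\mu I$, and $0<\eta\le1$, then
$$\mathbb P\Big(\Big\|\sum T_i\Big\|>(1+\eta)\mu\Big)\le Ce^{-\eta^2\mu/(3\rho)}.$$
- **Rosenthal** (Tropp, 2016). For independent PSD matrices $T_i$,
$$\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+c\log(2C)\,\mathbb E\max_i\|T_i\|.$$

**Lemma 11.** *In the regime of Theorem 8, fix $\eta\in(0,\frac12)$ and let $m\asymp\kappa\lambda$. Let $\Xi\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, and let $W$ be a fixed tuple with $\|W\|_{\rm sq}=w$. For large $N$, one can write $\Xi^T\Xi W=W+\Phi+\Psi$ with*

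$$\|\Phi\|_\infty\le\frac{1+\eta}{1-\eta}\,w\sqrt{\frac{2\lambda}m},\qquad\mathbb E\|\Psi\|_\infty\le\frac{cw}{\sqrt\kappa},\qquad\mathbb E\big(\|\Psi\|_{\rm sq}+\|\mathcal Q\Phi\|_{\rm sq}\big)\le\frac{cw}{\sqrt{\log N}} .$$

*Proof.* Take $w=1$ and write $\Xi=(g_{kn})/\sqrt m$. Put $\sigma=(1+\eta)/\sqrt m$ and $\tau=\sigma\sqrt{2\lambda}$. Let $\phi$ clip the eigenvalues of a matrix to $[-\tau,\tau]$.

**Step 1: a fixed split.** For $J\subseteq[N]$, define

$$\Lambda_k=\frac1m\sum_{n\notin J}g_{kn}W_n,\qquad Y_n^J=\mathbf 1_{n\in J}\sum_kg_{kn}\Lambda_k .$$

The $\Lambda_k$ are independent, and $\sum_k\mathbb E\Lambda_k^2\preceq I/m$. By the Gaussian series bound, all satisfy $\|\Lambda_k\|\le(\log N)/m$, except with probability $2Cme^{-(\log N)^2/2}$. Apply the Chernoff bound to the squares of the $\Lambda_k$ truncated at this level. It shows that $\|\Lambda\|_{\rm sq}\le\sigma$, except with further probability $Ce^{-\eta^2m/(3\log^2N)}$.

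Since $m\ge\log^4N$, both probabilities are smaller than any power of $1/N$, uniformly in $J$. The norms estimated below have second moments bounded by a power of $N$. By Cauchy–Schwarz, the exceptional event contributes negligibly to their expectations.

**Step 2: clipping.** Condition on the columns outside $J$, and suppose $\|\Lambda\|_{\rm sq}\le\sigma$. The $Y_n^J$, $n\in J$, are independent copies of $Y=\sum_kg_k\Lambda_k$.

Apply Wick's formula, and bound each pairing by Lemma 10 with the tuple $\Lambda/\sigma$ and $h=1$. This gives $\|\mathbb EY^{2r}\|\le(2r-1)!!\,\sigma^{2r}$. Therefore

$$\mathbb E\cosh(xY)\preceq e^{x^2\sigma^2/2}I .$$

For $x>0$ and real $z$, we have $(|z|-\tau)_+^2\le4x^{-2}e^{-x\tau}\cosh(xz)$. Taking $x=\tau/\sigma^2$ gives, for large $N$,

$$\sum_{n\in J}\mathbb E\big(Y_n^J-\phi(Y_n^J)\big)^2\preceq N\,\frac{2\sigma^2}\lambda\,e^{-\lambda}I\preceq\kappa\sigma^2I .$$

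Next, $\mathbb E\phi(Y)^2\preceq\mathbb EY^2\preceq\sigma^2I$. By (4) and the equality of the laws,

$$\sum_{n\in J}\mathbb E\big(\mathcal Q_n\phi(Y_n^J)\big)^2\preceq\mathbb E\Big[\phi(Y)\Big(\sum_{n\in J}Q_n\Big)\phi(Y)\Big]+\sum_{n\in J}Q_n\,\mathbb E\phi(Y)^2\,Q_n\preceq2\bar\kappa\sigma^2I .$$

The Gaussian series bound gives $\mathbb E\|Y^J\|_\infty^2\le c\sigma^2\log N$. The Rosenthal inequality now bounds both $\mathbb E\|Y^J-\phi(Y^J)\|_{\rm sq}^2$ and $\mathbb E\|\mathcal Q\phi(Y^J)\|_{\rm sq}^2$ by $c\sigma^2(\kappa+\log^2N)$. Removing the conditioning, we obtain, uniformly in $J$,

$$\mathbb E\|Y^J\|_\infty\le\frac c{\sqrt\kappa},\qquad\mathbb E\big(\|Y^J-\phi(Y^J)\|_{\rm sq}+\|\mathcal Q\phi(Y^J)\|_{\rm sq}\big)\le\frac c{\sqrt{\log N}}. \tag{11}$$

**Step 3: averaging over splits.** Put each $n$ in $J$ independently with probability $\eta$. Then

$$\mathbb E_JY_n^J=\eta(1-\eta)\sum_{n'\ne n}\langle\xi_n,\xi_{n'}\rangle W_{n'} .$$

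The required decomposition is

$$\Phi_n=\frac{\mathbb E_J\,\phi(Y_n^J)}{\eta(1-\eta)},\qquad\Psi_n=\frac{\mathbb E_J\big[Y_n^J-\phi(Y_n^J)\big]}{\eta(1-\eta)}+(\|\xi_n\|^2-1)W_n .$$

Since $Y_n^J=0$ unless $n\in J$, we have $\|\Phi_n\|\le\tau/(1-\eta)$. The other bounds follow from (11), convexity of the norms, and the chi-square estimate $\mathbb E\max_n|\|\xi_n\|^2-1|\le c\sqrt{(\log N)/m}\le c/\sqrt\kappa$. □

### Proof of Theorem 8

(1) Take three disjoint batches of Gaussian rows, of sizes

$$m_1=\lfloor(2+\varepsilon/2)\kappa\lambda\rfloor,\qquad m_2=m_3=\lfloor\varepsilon\kappa\lambda/4\rfloor .$$

Let $\Xi_i$ be batch $i$ divided by $\sqrt{m_i}$. Start with $W^1=(Q_n)$. For $i=1,2$, apply Lemma 11 to $\Xi_i$ and $W^i$, conditionally on any earlier batch. Set $W^{i+1}=-\Psi^i-\mathcal Q\Phi^i$. Then

$$\Xi_i^T\Xi_iW^i=W^i-W^{i+1}+\mathcal Q^\perp\Phi^i . \tag{12}$$

We have $\|W^1\|_{\rm sq}^2\le\bar\kappa=(1+o(1))\kappa$. For $\eta$ small enough in terms of $\varepsilon$, it follows that $\|\Phi^1\|_\infty\le1-2\gamma$ for a fixed $\gamma>0$. Markov's inequality gives $\|W^2\|_{\rm sq}=O_{\mathbb P}(\sqrt{\kappa/\log N})$. The second application of the lemma then gives

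$$\|\Phi^2\|_\infty+\|W^3\|_\infty+\kappa^{-1/2}\|W^3\|_{\rm sq}=O_{\mathbb P}\big((\log N)^{-1/2}\big).$$

Let $R=\mathcal QW^3$. By (4), $\|R\|_\infty\le2\|W^3\|_\infty$ and $\|R\|_{\rm sq}^2\le\|W^3\|_{\rm sq}^2+\bar\kappa\|W^3\|_\infty^2$. Thus $R$ meets the hypothesis of Proposition 5 with $\delta=o_{\mathbb P}(1)$.

Condition on the first two batches and trim the columns of $\Xi_3$, which excludes probability $o(1)$. By (9), we may take $\theta=O((\log N)^{-1/2})$. Proposition 5 gives injectivity on the range of $\mathcal Q$, and a tuple $F'=\Xi_3^T\Lambda$ with $\mathcal QF'=R$ and $\|\mathcal Q^\perp F'\|_\infty=o_{\mathbb P}(1)$. By (12),

$$F:=\Xi_1^T\Xi_1W^1+\Xi_2^T\Xi_2W^2+F'=W^1+\mathcal Q^\perp\big(\Phi^1+\Phi^2-W^3+F'\big).$$

With probability tending to one, $H_n=I-F_n$ therefore satisfies $H_nQ_n=0$ and $H_n\succeq\gamma Q_n^\perp$. The design contains the row of ones, so $H$ has the form required by Lemma 3.

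(2) Removing conditions preserves nonuniqueness, so take $K=\lfloor(2-\varepsilon)\kappa\lambda\rfloor$. First let $A$ consist of $\kappa$ copies of each coordinate vector $e_i$. Let $g_n\in\mathbb R^K$ be the Gaussian part of column $n$ of the design. Let $\bar g_i$ be the average of the $g_n$ with $a_n=e_i$. Since $\kappa\|\bar g_i\|^2\sim\chi_K^2$ and $K\gg\log N$, with probability tending to one,

$$\|\bar g_i\|^2\le(2-\varepsilon/2)\lambda\quad\text{for all }i .$$

Put $t=\sqrt{(2-\varepsilon/4)\lambda}$. For a fixed unit vector $u$, the lower bound on the Gaussian tail gives

$$\mathbb P\big(\max_n\langle u,g_n\rangle\le t\big)\le\exp\big(-\kappa e^{\varepsilon\lambda/8}/(ct)\big).$$

The unit sphere has a $1/N$-net of size at most $(3N)^K$. Since $e^\lambda\ge N^\alpha$, the union bound over this net tends to zero. Also $\max_n\|g_n\|\le N$ with probability tending to one. On these events, the convex hull of the $g_n$ contains the ball of radius $t-1$ about the origin, so every $\bar g_i$ lies in its interior.

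An interior point is a convex combination with all weights positive. Write $\bar g_i=\sum_nx_{in}g_n$ in this way, and set

$$X_n'=\kappa\operatorname{diag}(x_{1n},\dots,x_{Cn})\succ0 .$$

Then $X'$ solves (2). For a sufficiently small deterministic $\zeta_N>0$, there is still, with probability tending to one, a solution with all $X_n'\succeq\zeta_NI$.

Choose $\tilde A$ in general position with $\|\tilde a_n\tilde a_n^T-a_na_n^T\|<\zeta_N$ for all $n$. Its density is $N/C=\kappa$. The matrices $X_n'+\tilde a_n\tilde a_n^T-a_na_n^T$ are positive definite and solve (2) for $\tilde A$. They differ from the rank-one solution because $C\ge2$. □

## D Hypothesis ledger

| Hypothesis | Used by | Role |
|---|---|---|
| Uncorrelated sources or groups | all recovery statements | gives the model (1) |
| Operator fixed independently of the design | Theorems 6, 7, 8(1) | cannot be dropped; see §5 |
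| Reference resolves the powers | cross-modal use of Theorems 6 and 8 | makes $S$ known |
| I.i.d. sub-Gaussian powers | Theorem 6 | gives (9) |
| Power covariance $vI$; i.i.d. sub-Gaussian $\Pi$ | (5) and Theorem 7 | replaces resolution of the powers |
| Gaussian design; $\log^4N\le\kappa\le N^{1-\alpha}$ | Theorem 8 | gives the constant $2$ |
| Baseline, $r<C/2$, and independence conditions on columns | Proposition 9 | fixes the column signs |
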